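# Learning Change-point Tests without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The power of a sliding-window change-point test depends on its kernel, and tuning the kernel for power seems to require examples of true changes. We show that it does not. For independent observations in an arbitrary space, we construct an exactly unbiased estimator of the total power, in excess of the level, of any permutation test at the unknown change-points. We deduce that every supervised algorithm for learning such tests can be matched without supervision. Whatever average power the algorithm attains from $k$ annotated examples is attained, up to $O(\sqrt{k\log(eK/k)/K})$, from an unlabelled signal with $K$ changes and segments comparable to the window. The false-alarm probability is exact, and no assumption is made on the distributions, the sizes of the changes or the complexity of the algorithm. We prove that the loss is optimal up to the logarithm. As an application, a kernel learned from the signal detects smooth changes with shared directions below the minimax threshold for a single change.

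## 1 Introduction

Harchaoui, Bach and Moulines [1] proposed to segment a signal by running a kernel Fisher discriminant test in sliding windows. They left open how to learn the kernel and the regularization parameter from the data. They also observed that, on brain-computer interface recordings, their unsupervised method did as well as a supervised classifier. Together these points raise a basic question: *how much are labels worth when learning to detect changes?*

Later work has mainly followed three routes. Adaptive tests aggregate kernels or regularization parameters within the sample being tested [2, 3, 4], and are therefore subject to the lower bounds for a single change. Supervised methods learn what the changes look like, but need annotated examples [5, 6]. When there are no annotations, power has been optimized against artificial changes [7]. The common obstacle is that power is measured at the true change-points, which are the unknowns of the problem.

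We remove this obstacle by *splicing*. Delete a short stretch of the signal and join the two ends. Inside a segment, this leaves no trace in distribution. If the deleted stretch contains a change-point, it produces a change exactly at the joint. Comparing the responses of a test on spliced and unspliced windows therefore measures its power, even when no individual change can be located.

Our main result turns this observation into a reduction from supervised to unsupervised change-point analysis. It applies to an arbitrary learning algorithm and holds for each signal separately. At any fixed accuracy, and for segments comparable to the window, an annotated change is worth only a constant number of unannotated ones.

Section 2 fixes the model, and Section 3 constructs the estimator of power. Section 4 proves the reduction, and Section 5 proves a lower bound. Section 6 treats smooth changes. Short segments, dependent data and related works are discussed in Section 7.

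## 2 Change-point analysis in sliding windows

In this section, we define the tests, their performance and the supervised benchmark. Until Section 6, $C$ denotes absolute constants.

**Signal.** Let $X_1,\dots,X_n$ be independent variables in a measurable space $\mathcal X$, with laws $P_1,\dots,P_n$. Indices and distances are taken modulo $n$, which adds at most one change. An instant $\tau$ is a *change-point* if $P_\tau\ne P_{\tau+1}$. The number $K\ge2$ of change-points is unknown, and sums over $\tau$ run over them.

Fix integers $1\le b\le m$ with $n\ge9m$, and put $N=n/m$ and $r=\lceil m/b\rceil$. Here $m$ is the half-length of the window. Our only assumption is:

**(A)** Every segment contains at least $m+2b$ observations.

The simplest choice is $b=m$. Taking $b$ to be a small fraction of $m$ lets a half-window fill almost a whole segment, and affects only constants.

**Windows and tests.** The window at $t$ with gap $g$ is
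$$W_t^g=(X_{t-m+1},\dots,X_t,\;X_{t+g+1},\dots,X_{t+g+m}),\qquad W_t=W_t^0 .$$
Its *span* is $\{t-m+1,\dots,t+g+m\}$.

Fix $0<\alpha<1$. A *test* is a measurable $\varphi:\mathcal X^{2m}\to[0,1]$ whose average over the $(2m)!$ rearrangements of any point equals $\alpha$. Its mean is then $\alpha$ on every i.i.d. window. Any statistic yields a test when calibrated by permutation, with randomization at the threshold. This covers the statistic of [1] with any kernel and regularization, as well as any neural network. The *average power* is
$$\pi(\varphi)=\frac1K\sum_\tau\int\varphi\;d\big(P_\tau^{\otimes m}\otimes P_{\tau+1}^{\otimes m}\big).$$

If $\varphi$ is learned from the signal, $\pi(\varphi)$ is its power on a fresh copy. We also want guarantees on the observed signal. A *detector* assigns an alarm probability $a_t$ to each instant, using all the data. It has *level* $\alpha$ if $\mathbb Ea_t\le\alpha$ whenever the observations are independent and those in $W_t$ have a common law. Its *recall* is $K^{-1}\sum_\tau\mathbb Ea_\tau$.

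**Supervised learners.** A *learner* is any jointly measurable rule $\mathcal A$ that maps $k$ windows and an annotation $\ell$ from a finite set $\mathcal L$ to a test. The annotation may say which windows contain a change, name the regimes, or fix hyperparameters. For $k=0$, a learner is simply a finite family of tests. Randomized learners are covered by conditioning on their seed.

Call $t$ *quiet* if $P_s=P_t$ for $|s-t|\le m+b$. Call $t_1<\dots<t_k$ *admissible* if these instants are at mutual distance at least $2m+2b$ and each is quiet or a change-point. Under (A), pairwise nonconsecutive change-points are admissible. We suppose that an admissible set exists, and define the benchmark
$$\pi^\star_{\mathcal A}=\max_{t_1,\dots,t_k\text{ admissible}}\;\mathbb E\max_{\ell\in\mathcal L}\;\pi\big(\mathcal A(W_{t_1},\dots,W_{t_k};\ell)\big).$$
The learner is thus helped by an annotator who knows all the laws, picks the most useful instants and supplies the most useful labels.

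## 3 Estimating power by splicing

We first describe the idea when $b=m$. As $t$ passes a change-point, the window $W_t^g$ runs through several laws. Those in which the change falls inside a half-window occur once each, whatever the gap. The law in which the change separates the two halves occurs $g+1$ times. Subtracting two gaps leaves only the latter, so that
$$\mathbb E\;\frac1m\sum_{t=1}^n\{\varphi(W_t^m)-\varphi(W_t)\}=K\{\pi(\varphi)-\alpha\}.$$

With shorter segments, a window may contain two changes and this argument fails. We repair it by replacing $\varphi$ with a function that responds only to changes near the centre of the window.

**Lemma 1** *For every test $\varphi$ there is a function $\psi$ on $\mathcal X^{2m}$ such that:*

*(i) $\mathbb E\psi(W)=0$ whenever $W$ has independent coordinates and the $2b$ central ones have a common law;*

*(ii) $\int\psi\,d(P^{\otimes m}\otimes Q^{\otimes m})=\int\varphi\,d(P^{\otimes m}\otimes Q^{\otimes m})-\alpha$ for all $P,Q$;*

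*(iii) $|\psi|\le r$, and $\mathbb E|\psi(W)|\le2r\alpha$ for every i.i.d. window $W$.*

*Proof.* Label the coordinates $(x_m,\dots,x_1,y_1,\dots,y_m)$. Let $\bar\varphi$ be the average of $\varphi$ over the permutations that preserve each half. For $I\subset\{1,\dots,m\}$, let $\bar\varphi_I$ be $\bar\varphi$ evaluated after exchanging $x_i$ and $y_i$ for all $i\in I$.

For each $0\le a\le m$, fix integers $0=a_0<\dots<a_l=a$ with $l\le r$ and steps at most $b$. Define
$$I_j=\{m-a_{j-1}+1,\dots,m\},\qquad I_j'=I_j\cup\{1,\dots,a_j-a_{j-1}\},\qquad \psi_a=\sum_{j=1}^l(\bar\varphi_{I_j}-\bar\varphi_{I_j'}).$$
The union is disjoint because $a_j\le m$. Set $\psi=\sum_aw_a\psi_a$, where $w_a=\binom ma^2/\binom{2m}m$.

The function $\bar\varphi_{I'_j}$ is $\bar\varphi_{I_j}$ composed with a permutation of the central coordinates. This gives (i). Each $\bar\varphi_I$ takes values in $[0,1]$ and has mean $\alpha$ on i.i.d. windows, which gives (iii).

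Under $P^{\otimes m}\otimes Q^{\otimes m}$, the mean of $\bar\varphi_I$ is a function $f(|I|)$. By telescoping, $\psi_a$ has mean $f(0)-f(a)$. A uniform permutation moves exactly $a$ right coordinates to the left half with probability $w_a$. Since $\bar\varphi$ is a test, it follows that $\sum_aw_af(a)=\alpha$. This gives (ii). ∎

We define the *splice statistic* by
$$\hat S(\varphi)=\frac1b\sum_{t=1}^n\{\psi(W_t^b)-\psi(W_t)\}.\tag{1}$$

**Proposition 2** *Assume (A). For every test, $\mathbb E\hat S(\varphi)=K\{\pi(\varphi)-\alpha\}$.*

*Proof.* Let $g\in\{0,b\}$. By (i), $\mathbb E\psi(W_t^g)=0$ unless some change-point satisfies
$$t-b+1\le\tau\le t+g+b-1.$$
In that case the span lies in $(\tau-m-2b,\tau+m+2b]$, so by (A) it contains no other change. The window then has law $P_\tau^{\otimes a}\otimes P_{\tau+1}^{\otimes(2m-a)}$ for some $a$. Let $e_\tau(a)$ be the mean of $\psi$ under this law.

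For fixed $\tau$, the value $a=m$ arises for the $g+1$ instants $t\in[\tau-g,\tau]$. Each $a$ with $0<|a-m|<b$ arises once. Hence
$$\sum_t\mathbb E\psi(W_t^g)=\sum_\tau\Big\{(g+1)e_\tau(m)+\sum_{0<|a-m|<b}e_\tau(a)\Big\}.$$
Subtract the case $g=0$ from the case $g=b$, and use (ii). ∎

**Remark.** The unknown factor $K$ is the same for every test. Tests can therefore be ranked without counting or locating any change.

## 4 Matching a supervised learner

Our strategy is to run the learner on every possible annotation of a coarse grid, and to let the splice statistic choose among the results.

**Procedure.** Let $\mathcal G=\{1,1+b,1+2b,\dots\}\cap[1,n]$. A *candidate* $\sigma$ consists of grid points $u_1<\dots<u_k$ and an annotation $\ell$. Its test is
$$\varphi_\sigma=\mathcal A(W^b_{u_1},\dots,W^b_{u_k};\ell).$$
Let $\hat\varphi$ be the candidate test that maximizes $\hat S$. Ties are always broken by a fixed ordering of the candidates. Put
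$$H=1+\log|\mathcal L|+k\log\frac{e\lceil n/b\rceil}{k},$$
the last term being zero if $k=0$. There are at most $e^H$ candidates, and $k\le H$.

**Theorem 3** *Assume (A), let $\mathcal A$ be any learner, and set*
$$\Delta=Cr^2\,\frac{\sqrt{H\,(K+\alpha N)}}{K}.$$

*(a) The selected test satisfies $\mathbb E\pi(\hat\varphi)\ge\pi^\star_{\mathcal A}-\Delta$.*

*(b) There is a detector of level $\alpha$ whose recall on the observed signal is at least $\pi^\star_{\mathcal A}-\Delta$.*

*Both procedures use only the unlabelled signal, $\mathcal A$, $m$, $b$ and $\alpha$.*

Suppose that $r$ and $N/K$ are bounded, that $1\le k\le K$, and that each example carries one of a bounded number of labels. Then $\Delta=O(\sqrt{k\log(eK/k)/K})$. Hence $O(k\epsilon^{-2}\log(1/\epsilon))$ unannotated changes replace $k$ annotated ones, at a loss of $\epsilon$.

Long quiet stretches cost only a logarithm as long as $\alpha N\le K$. This includes the choice $\alpha=\delta/n$, for which, with probability at least $1-\delta$, every alarm is within distance $m$ of a true change.

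*Proof.* Write $v=K+\alpha N$. We may suppose that $H\le v$, since otherwise $\Delta\ge1$.

*Step 1: some candidate reaches the benchmark.* Take admissible $t_1<\dots<t_k$, and let $u_i\in\mathcal G$ satisfy $u_i\le t_i<u_i+b$. The spans of $W_{t_i}$ and $W^b_{u_i}$ lie in $(t_i-m-b,t_i+m+b]$, and these $k$ intervals are disjoint.

If $t_i$ is quiet, both windows have law $P_{t_i}^{\otimes2m}$. If it is a change-point, both have law $P_{t_i}^{\otimes m}\otimes P_{t_i+1}^{\otimes m}$. The two lists of windows thus have the same joint law, and
$$\mathbb E\max_\sigma\pi(\varphi_\sigma)\ge\pi^\star_{\mathcal A}.\tag{2}$$

*Step 2: concentration for a fixed test.* Cut the circle into $\lfloor n/3m\rfloor$ consecutive cells with lengths in $[3m,6m)$. Let $Y_i(\varphi)$ be the part of (1) contributed by the instants of cell $i$. It depends only on the observations in cells $i-1,i,i+1$. At most $3mK$ of the spans of the $W_t^b$ contain a change. So Lemma 1(iii) gives
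$$|Y_i|\le12r^2,\qquad\sum_i\mathbb E|Y_i|\le\frac{4r\alpha n+6rmK}{b}\le6r^2v .$$

Two further statistics are needed for (b). Attach independent fair bits $\xi_i\in\{0,1\}$ to the cells. For $t$ in cell $i$, let $F_t$ be the event $\xi_{i-1}=\xi_i=\xi_{i+1}=0$, which has probability $1/8$. Define
$$\tilde S(\varphi)=2\sum_i\xi_iY_i(\varphi),\qquad R(\varphi)=8\sum_\tau\mathbf 1_{F_\tau}\,\varphi(W_\tau).$$
The statistic $R$ is used only in the analysis. Both $\hat S$ and $\tilde S$ have mean $K\{\pi(\varphi)-\alpha\}$, and $R$ has mean $K\pi(\varphi)$. Let $\mathcal E(\varphi)$ be the largest of the three absolute deviations from these values.

A cell contains at most six change-points. Each of the three statistics is therefore a sum over cells of terms $U_i$ with
$$|U_i|\le Cr^2,\qquad\sum_i\mathbb EU_i^2\le Cr^4v.$$
The term $U_i$ depends only on the data and bits of cells $i-1,i,i+1$. Colour the cells greedily with five colours so that cells of the same colour are at least three apart. Terms of one colour are independent, and Bernstein's inequality yields
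$$\mathbb P\big(\mathcal E(\varphi)>Cr^2(\sqrt{vx}+x)\big)\le30e^{-x},\qquad x>0.\tag{3}$$

*Step 3: concentration for all candidates.* Fix $\sigma$, and let $D_\sigma$ be the union of the spans of its $k$ windows. Keeping $\varphi_\sigma$ fixed, recompute the three statistics after replacing the observations in $D_\sigma$ by independent copies. The new signal has the original law and is independent of $\varphi_\sigma$, so (3) applies to it.

The replacement affects at most $6mk$ terms of (1), each by at most $4r/b$. It affects at most $5k$ terms of $R$. Each statistic thus moves by at most $Cr^2k$. A union bound over the candidates, followed by integration in $x$, gives
$$\mathbb E\max_\sigma\mathcal E(\varphi_\sigma)\le Cr^2(\sqrt{vH}+H+k)\le C'r^2\sqrt{vH}.\tag{4}$$

A candidate maximizing either $\hat S$ or $\tilde S$ has power at least
$$\max_\sigma\pi(\varphi_\sigma)-\frac2K\max_\sigma\mathcal E(\varphi_\sigma).$$
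Together with (2) and (4), this proves (a).

*Step 4: the detector.* For $t$ in cell $i$, reset $\xi_{i-1},\xi_i,\xi_{i+1}$ to zero. Let $\sigma_t$ maximize the resulting $\tilde S(\varphi_\sigma)$ among the candidates for which $D_\sigma$ avoids the span of $W_t$. Set $a_t=\varphi_{\sigma_t}(W_t)$, or $a_t=\alpha$ if there is no such candidate.

The remaining terms of $\tilde S$ come from instants at distance greater than $3m$ from $t$. They involve no observation of $W_t$. Hence $\varphi_{\sigma_t}$ is independent of $W_t$, and $\mathbb Ea_t=\alpha$ whenever $W_t$ is i.i.d.

To bound the recall, let $\tilde\sigma$ maximize $\tilde S(\varphi_\sigma)$ with no resetting and no restriction. On $F_\tau$ we have $\sigma_\tau=\tilde\sigma$, unless the span of $W_\tau$ meets $D_{\tilde\sigma}$. This exception concerns at most $5k$ change-points. Moreover, $a_\tau$ is independent of $F_\tau$, since it does not use the three bits involved. Therefore
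$$\sum_\tau\mathbb Ea_\tau=8\,\mathbb E\sum_\tau\mathbf 1_{F_\tau}a_\tau\ge\mathbb ER(\varphi_{\tilde\sigma})-40k\ge K\,\mathbb E\max_\sigma\pi(\varphi_\sigma)-3\,\mathbb E\max_\sigma\mathcal E(\varphi_\sigma)-40k .$$
Now (2) and (4) prove (b). ∎

When the regimes form a stationary sequence, a single detector competes with all tests at once, and so with all kernels. The window length stays fixed, so that individual changes never become easy to detect.

**Corollary 4** *Let $\mathcal X$ be standard Borel, and fix $m$, $b$ and $\alpha$. There is a detector of level $\alpha$ with the following property. Suppose that the successive regimes form a stationary sequence of random laws $Q_1,Q_2,\dots$, with $Q_1\ne Q_2$ almost surely. Suppose that the segment lengths are deterministic, bounded and satisfy (A). Then*
$$\liminf_{n\to\infty}\;\mathbb E(\mathrm{recall})\ge\sup_{\text{tests }\varphi}\;\mathbb E\int\varphi\,d(Q_1^{\otimes m}\otimes Q_2^{\otimes m}).$$

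*Proof.* Take increasing finite partitions that generate the $\sigma$-field of $\mathcal X$. For each partition, the tests that are constant on product cells form a finite-dimensional polytope. Let $\varphi_1,\varphi_2,\dots$ enumerate countable dense subsets of all these polytopes.

Put $\Lambda=\mathbb E[Q_1^{\otimes m}\otimes Q_2^{\otimes m}]$, and let $\bar\Lambda$ be its symmetrization over all permutations. The $\bar\Lambda$-conditional expectation of a test given a product partition is again a test, if we give it the value $\alpha$ on null cells. By martingale convergence, and because $\Lambda\le(2m)!\,\bar\Lambda$, the $\varphi_j$ are dense among tests in $L^1(\Lambda)$.

Apply Theorem 3(b) to the family $\{\varphi_1,\dots,\varphi_n\}$, conditionally on the regimes. Then $\Delta\to0$, while stationarity gives $\mathbb E\pi(\varphi_j)\to\int\varphi_j\,d\Lambda$ for each $j$. ∎

## 5 Optimality

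This section shows that, for fixed $\alpha$ and $r$, the loss in Theorem 3(a) has the right order in all three of $K$, $N$ and the number of examples. It is exact for finite families, and exact up to the logarithm in $H$ for learners.

**Theorem 5** *For each $\alpha\le1/2$ there are constants $J$, $\nu_0$ and $c>0$ with the following property. Let $m,k\ge2$, $\nu\ge\nu_0$ and $\rho\ge1$ be integers. There is a family $\mathcal F$ of $J^k$ tests such that every rule $\hat\varphi$ producing a test from the data satisfies*
$$\max_{\varphi\in\mathcal F}\pi(\varphi)-\mathbb E\pi(\hat\varphi)\ge c\min\Big\{1,\frac{\sqrt{kN}}K\Big\}$$
*on some signal with $K=k(2\nu+1)$, $N=9k\nu\rho$ and all segments of length at least $3m$. The same gap separates $\hat\varphi$ from a learner given $k$ annotated changes, each with one of $J$ labels.*

*Proof.* *The signals.* Let $\mathcal X=\{1,\dots,k\}\times\mathbb R^J$ and $0<a\le1$. The signal has $k$ stretches, and the first coordinate equals $i$ throughout stretch $i$. A stretch consists of $\nu$ groups of $\rho$ slots, each slot of length $9m$.

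The second coordinate is Gaussian with identity covariance. Its mean is zero, except on the middle third of one slot per group. On this *bump* the mean is $\pm a\,e_{\theta_i}/\sqrt m$, where $e_1,\dots,e_J$ is the standard basis. We draw the slots, the signs and the directions $\theta_i\in\{1,\dots,J\}$ uniformly and independently.

*A good test when $\theta$ is known.* On windows whose first coordinates all equal $i$, retain the Gaussian coordinate $\theta_i$. With $m'=\lfloor m/2\rfloor$, put
$$U=\sum_{l\le m'}(y_l-x_l),\qquad U'=\sum_{m'<l\le2m'}(y_l-x_l),\qquad\varphi_\theta=\alpha\{1+\operatorname{sign}(UU')\}.$$
On all other windows put $\varphi_\theta=\alpha$. Exchanging $x_l$ and $y_l$ for $l\le m'$ reverses the sign, so $\varphi_\theta$ is a test. Let $\mathcal F$ be the family of these tests. A learner obtains $\varphi_\theta$ from one change per stretch, labelled by its direction.

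At either edge of a bump, writing $\Phi$ for the normal distribution function,
$$\mathbb E\operatorname{sign}(UU')\ge\{2\Phi(a/\sqrt6)-1\}^2\ge a^2/12.$$
At least two thirds of the changes are such edges. Hence
$$\pi(\varphi_\theta)\ge\alpha+\alpha a^2/18.\tag{5}$$

*The power of an arbitrary test.* Let $\mathbb E_i$ refer to a bump-free window of stretch $i$. Let $Z_j$ and $Z_j'$ be the sums of the $j$th Gaussian coordinate over the two halves, divided by $\sqrt m$. The likelihood ratios at the two edges of a bump are
$$e^{\pm az-a^2/2}=1\pm az+\tfrac{a^2}2(z^2-1)+\mathrm{rem}(z),\qquad z\in\{Z_{\theta_i},Z'_{\theta_i}\},$$
with the same sign at both edges. The Hermite expansion gives $\mathbb E_i\,\mathrm{rem}^2=\sum_{l\ge3}a^{2l}/l!\le a^6$.

The sum $Z_j+Z_j'$ is invariant under permutations. So for any test, $\mathbb E_i[\varphi\,(Z_j+Z_j')]=\alpha\,\mathbb E_i[Z_j+Z'_j]=0$. The mean power at the two edges is thus at most
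$$\alpha+\tfrac{a^2}2G_{i,\theta_i}(\varphi)+a^3,\qquad G_{ij}(\varphi)=\mathbb E_i\big[\varphi\,(Z_j^2+Z_j'^2-2)/2\big].$$
The functions $(Z_j^2+Z_j'^2-2)/2$ are orthonormal, so $\sum_jG_{ij}^2\le1$.

*The information about $\theta_i$.* If the bumps of stretch $i$ are removed, $\hat\varphi$ becomes independent of $\theta_i$, and then $\mathbb EG_{i,\theta_i}(\hat\varphi)\le J^{-1/2}$. Given $\theta_i$, the $\chi^2$ divergence of one group from a bump-free group is
$$\{\cosh(3a^2)-1\}/\rho\le10a^4/\rho.$$
Removing the bumps therefore changes the joint law of $\theta$ and the data by at most $10\nu a^4/\rho$ in Kullback–Leibler divergence. By Pinsker's inequality, under the actual law,
$$\mathbb EG_{i,\theta_i}(\hat\varphi)\le J^{-1/2}+5a^2\sqrt{\nu/\rho}.$$

Bound the power by one at the $k$ changes between stretches. With (5), we obtain
$$\mathbb E\{\pi(\varphi_\theta)-\pi(\hat\varphi)\}\ge a^2\Big(\frac\alpha{18}-\frac1{2\sqrt J}-\frac52a^2\sqrt{\nu/\rho}-a\Big)-\frac1{2\nu+1}.$$
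Take $a^2=c_1\min(1,\sqrt{\rho/\nu})$. For $c_1$ small and $J$ large, the bracket is at least $\alpha/24$. Since $a^2\ge c_1/\sqrt\nu$, the last term is at most $\alpha a^2/48$ once $\nu_0$ is large. Finally, $\sqrt{kN}/K\le\frac32\sqrt{\rho/\nu}$. ∎

**Remark.** When $\rho=1$, the change-points in this construction are known in advance. So when $N\asymp K$, revealing *every* change-point improves the minimax loss of selection from a finite family by at most a constant factor.

## 6 Learning the kernel for smooth changes

Theorem 3 allows us to establish an unsupervised rate by designing a supervised learner. We illustrate this on a class in which the regimes may all be different.

Let $\mathcal X=[0,1]^d$, and let $\|\cdot\|$ be the $L^2$ norm. Fix $s>0$, $q\ge1$, $\rho\ge3$ and $\alpha<\beta<1$. Constants in this section may depend on these parameters and on $d$. For even $K$ and $3Km\le n\le\rho Km$, let $\mathcal C(\epsilon)$ be the class of signals with $K$ changes such that:

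- every segment has length at least $3m$;
- the densities $p_t$ have supremum norm and periodic Sobolev $H^s$ norm at most $2$;
- the jumps $p_{\tau+1}-p_\tau$ have norm at least $\epsilon$, and lie in some unknown linear space of dimension $q$.

**Proposition 6** *Let $K$ exceed a constant, and put*
$$\epsilon_\star=m^{-1/2}+(Km^2)^{-s/(4s+d)}.$$
*If $\epsilon\ge C\epsilon_\star$, some detector of level $\alpha$ has recall at least $\beta$ throughout $\mathcal C(\epsilon)$. If $\epsilon\le c\epsilon_\star$, none has. A test fixed in advance requires $\epsilon\ge c\,m^{-2s/(4s+d)}$.*

The last rate is Ingster's [8], and it applies in particular to tests that aggregate kernels within the window. Learning from the signal improves on it as $K$ grows, and reaches the parametric rate once $K\ge m^{d/(2s)}$.

*Proof of the upper bound.* Take $b=m$ and $\eta=(1-\beta)/5$. Cover the unit sphere of the space of jumps by $J=5^q$ balls of radius $1/2$. This sorts the changes into $J$ types, with cosine at least $1/2$ between any two jumps of the same type. Call a type *frequent* if it has at least $\eta K/J$ changes. The other types account for a fraction at most $\eta$.

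Let $\kappa=\lfloor c_2K\rfloor$ with $c_2\le\eta/(3J^2)$. The annotator labels $k=J\kappa$ nonconsecutive changes by type, including at least $\kappa$ of each frequent type. A greedy choice achieves this, since each selection excludes at most three changes. By Theorem 3, dispensing with the annotator costs at most $\eta$ if $c_2$ is small and $K$ is large. It remains to construct the learner.

Choose $D\asymp\epsilon^{-d/s}$ so that every jump is within $\epsilon/2$ of its projection on the first $D$ real trigonometric functions. For each type with at least $\kappa$ examples, take the first $\kappa$. Average their differences of empirical Fourier coefficients, right half minus left half, and let $h$ be the resulting trigonometric polynomial.

Let $a\ge\epsilon$ be the mean norm of these $\kappa$ jumps, and let $\delta$ be any jump of the same type. Then $\|\mathbb Eh\|\le a$, and
$$\langle\mathbb Eh,\delta\rangle\ge\frac{a\|\delta\|}2-\frac{\epsilon^2}4\ge\frac{a\|\delta\|}4,\qquad\operatorname{Var}\langle h,f\rangle\le\frac{4\|f\|^2}{\kappa m}\quad\text{for all }f.$$
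In particular $\mathbb E\|h\|^2\le a^2+4D/(\kappa m)$. By the inequalities of Chebyshev and Markov, outside an event of probability $\eta+256/(m\epsilon^2)$, we have $\langle h,\delta\rangle\ge a\|\delta\|/8$ and
$$\frac{m\langle h,\delta\rangle^2}{\|h\|^2}\ge\lambda:=\frac\eta{64}\Big(\frac1{m\epsilon^2}+\frac{4D}{\kappa m^2\epsilon^4}\Big)^{-1}.\tag{6}$$

The learner uses the rank-one kernels $h(x)h(x')$. On a window, put
$$T_h=\sum_l\{h(y_l)-h(x_l)\},\qquad V_h=\sum_l\{h(y_l)^2+h(x_l)^2\}.$$
Let $\varphi_0$ be the indicator that $T_h^2>2JV_h/\alpha$ for at least one of the learned functions. The permutation mean of $T_h^2$ is at most $2V_h$, so the permutation mean $p$ of $\varphi_0$ is at most $\alpha$. The learner returns the test $\varphi_0+(1-\varphi_0)(\alpha-p)/(1-p)$.

On a fresh window with jump $\delta$, we have $\mathbb ET_h=m\langle h,\delta\rangle$. Both $\operatorname{Var}T_h$ and $\mathbb EV_h$ are at most $4m\|h\|^2$. Given (6), the test therefore misses with probability at most $(16+32J/\alpha)/\lambda$. If $\epsilon\ge C\epsilon_\star$, this quantity and $256/(m\epsilon^2)$ are each at most $\eta$. The five losses sum to at most $1-\beta$.

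*Proof of the lower bounds.* Take a smooth $g$ with compact support in $(0,1)^d$, with $\int g=0$ and $\|g\|=1$. Let $M=\lfloor(c_3/\epsilon)^{1/s}\rfloor$ and $D=M^d$. For independent uniform signs $\omega_i$, put
$$p_\omega(x)=1+\epsilon\sum_{i\in\{0,\dots,M-1\}^d}\omega_i\,g(Mx-i).$$
Then $\|p_\omega-1\|=\epsilon$ and $\|p_\omega-1\|_{H^s}\le C\epsilon M^s$, by differentiation for integer $s$ and by interpolation otherwise. For small $c_3$ and $\epsilon$, the signal alternating between the densities $1$ and $p_\omega$ on nearly equal segments belongs to $\mathcal C(\epsilon)$.

Fix a change-point $\tau$, and let $L\le Cm$ be the length of the adjacent segment with density $p_\omega$. If this segment is made uniform, then $\mathbb Ea_\tau\le\alpha$. By Pinsker's inequality, it suffices to show that the Kullback–Leibler divergence between the two resulting mixtures over $\omega$ is small. By convexity it is at most $L\epsilon^2$, which gives the term $m^{-1/2}$.

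For the other term, condition on the observations outside the segment. The likelihood factorizes over the $D$ cubes, so the signs remain independent, with means $\mu_i$. Pinsker's inequality bounds $\sum_i\mathbb E\mu_i^2$ by twice the mutual information between $\omega$ and these observations, hence by $2n\epsilon^2$.

Put $u=L\epsilon^2/D$. For two independent posterior draws $\omega,\omega'$, the conditional $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{\epsilon^2}D\sum_i\omega_i\omega_i'\Big)^L\le\prod_i(\cosh u+\mu_i^2\sinh u)\le\exp\Big(\frac{Du^2}2+u\sum_i\mu_i^2\Big).$$
The divergence is at most $\mathbb E\log(1+\chi^2)\le3Ln\epsilon^4/D\le CKm^2\epsilon^{4+d/s}$, as required.

A fixed test sees only its own window. The same computation then applies with $L=m$ and $\mu_i=0$, and gives the bound $Cm^2\epsilon^{4+d/s}$. ∎

## 7 Extensions and related works

**Short segments.** Suppose that (A) fails, and that $K'$ change-points border a segment shorter than $m+2b$. The proof of Proposition 2 still accounts for all the other change-points. At most $5bK'$ further evaluations of $\psi$ have nonzero mean, so the bias of $\hat S$ is at most $6rK'$. Restrict the annotated changes, and the sum defining $R$, to the other change-points. The proof of Theorem 3 then goes through with an additional loss of $CrK'/K$.

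**Dependent observations.** Dependence is the other problem raised in the conclusion of [1]. A splice now leaves a trace, because it breaks the dependence. This trace cancels when we compare two positive gaps.

Suppose that sets of observations at distance greater than $m$ are independent. Suppose that each of the $K$ segments has length at least $4m$, and that all blocks of $m$ consecutive observations in segment $j$ have the same law $M_j$. Changes in the dynamics are allowed. Permutation calibration is no longer exact, so we measure any $\varphi:\mathcal X^{2m}\to[0,1]$ by its power minus its false-alarm rate:
$$\pi'(\varphi)=\frac1K\sum_j\int\varphi\;d(M_j\otimes M_{j+1}-M_j\otimes M_j).$$

**Proposition 7** *The statistic $\hat S'(\varphi)=m^{-1}\sum_t\{\varphi(W_t^{2m})-\varphi(W_t^m)\}$ has mean $K\pi'(\varphi)$. Theorem 3(a) holds for $\hat S'$ and $\pi'$, with $b=m$ and $\Delta=C\sqrt{HN}/K$, when the annotated examples are windows $W_\tau^m$ at change-points at mutual distance at least $5m$.*

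*Proof.* For either gap, the two halves of a window are independent and its span contains at most one change. Windows with a change inside one half contribute equally for the two gaps. Raising the gap by $m$ adds $m$ windows of law $M_j\otimes M_{j+1}$ and removes $m$ windows of law $M_j\otimes M_j$, for each $j$. This proves the identity.

Step 1 of Theorem 3 applies, since the annotated windows and the corresponding grid windows are both independent lists with laws $M_j\otimes M_{j+1}$. For a candidate $\sigma$, delete the $O(km)$ terms whose spans come within distance $m$ of $D_\sigma$. This changes the statistic and its mean by $O(k)$, and the remaining windows are independent of $\varphi_\sigma$.

Split the remaining instants into at most $10m$ classes, with mutual distances at least $5m$ within each class. A class contributes at most $N$ independent terms, each bounded by $1/m$. By Hoeffding's inequality and the triangle inequality, the centred total has sub-Gaussian norm $O(\sqrt N)$. The expected maximal error over the candidates is thus $O(\sqrt{NH}+k)$, and we conclude as in Step 3. ∎

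**Computational considerations.** The averages defining $\psi$ may be replaced by one independent random draw per window. This preserves Proposition 2 and the bounds of Step 2. Scoring a test then takes $O(rn)$ evaluations of it, so selection from a grid of kernels is practical. For a general learner, the search is exponential in $k$. In that generality, Theorem 3 is a statistical result and does not provide an efficient algorithm.

**Related works.** The closest precedent for Proposition 2 is due to Müller and Stadtmüller [9]. They estimate the sum of squared jumps of a regression function by regressing squared differences on the lag. Hao, Niu and Xiao [10] develop related quadratic estimators on the circle. Proposition 2 carries this idea from one quadratic functional to the power of an arbitrary test.

Running a learner on all possible labellings is the device of Hopkins, Kane, Lovett and Mahajan [11]. They choose among the outputs with labelled data, which the splice statistic replaces here. Step 3 is a sample compression argument [12], and the comparison with the best common rule follows Robbins [13]. The threshold in Proposition 6 corresponds to the trade-off that Gerber and Polyanskiy [14] found for testing with *labelled* samples. Our lower bound uses Ingster's construction [8].

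Within change-point analysis, the generalization bounds of Li, Fearnhead, Fryzlewicz and Wang [6] require labelled training sequences. The oracle inequality of Arlot, Celisse and Harchaoui [15] concerns segmentation with a given kernel. Other methods fit a classifier across candidate splits [16], fit a score to the pooled sample [17], or contrast nearby and distant windows [18]; see [19] for a recent survey. To our knowledge, none of these works estimates the power of an arbitrary test without labels, or competes with an arbitrary supervised learner.

## 8 Conclusion

An unlabelled signal with many changes contains enough information to compare change-point tests by their true power. The kernel, the regularization, or the entire test can therefore be learned without annotation, with exact false-alarm control and nearly optimal loss. It remains open which learners admit a reduction in polynomial time, and whether the window length can be adapted locally with the same guarantee.
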